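# The Zero-Rate Stein-Exponent for Any Number of Sensors and Any Common Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed binary hypothesis testing for i.i.d. finite-alphabet sources, with any fixed number of sensors and a sublinear number of communicated bits. The classical converse of Shalaby and Papamarcou requires a strictly positive alternative distribution. We prove that Han's one-bit scheme attains the Stein-exponent whenever the two hypotheses have the same support, whatever that support is, even if the terminals interact and share randomness. The same holds if the alternative has a larger support but satisfies every group constraint of the null. Under either assumption, we also determine the Stein-exponent over every discrete memoryless multiple-access channel with sublinear input costs. The proof uses analytic continuation in the source distribution and a new cancellation theorem for words in free groups. Alternatives that have zeros and violate a group constraint of the null remain open in general. We show that optimality of Han's scheme for one such pair would imply an exponential bound for corner-free sets in $\mathbb F_2^n\times\mathbb F_2^n$.

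## I. Introduction

A battery-powered sensor can collect far more samples than it can report. When several such sensors help a decision center to choose between two joint distributions $P$ and $Q$, one would like to know how much of the dependence between their observations can still be exploited. The usual measure is the Stein-exponent, the best exponential decay of the type-II error probability when the type-I error probability is at most $\epsilon$.

For positive communication rates the problem goes back to Ahlswede and Csiszár [2]. For zero rate, Han [3] proposed that each sensor send one bit, saying whether its sequence is typical for its marginal under $P$. Shalaby and Papamarcou [4] proved that no scheme with $o(n)$ bits does better, *provided that $Q>0$*. Han and Kobayashi [5] studied the trade-off between the two error exponents. Quantum versions under corresponding support conditions appear in [6].

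The zero-rate converse also underlies recent results on noisy channels with sublinear costs [7] or covertness constraints [8]. Bouette and Wigger [1] consider two sensors and a discrete memoryless multiple-access channel (DMMAC). They reduce this problem to a zero-rate problem for a subset of the sensors, determined by the zeros of the channel. Their Theorem 3 is stated for all $P\ll Q$. However, its converses for channels with zeros invoke [4], and so rely on the positivity of $Q$.

Positivity is a strong restriction in a network. It fails if two sensors measure a common quantity, if the readings obey a conservation law, or if neighboring readings cannot differ by much. Such constraints typically hold under both hypotheses. The proof in [4] breaks down in their presence, because it modifies $o(n)$ symbols and can thereby produce a sequence of probability zero. The related inequalities for product sets in [9]–[11] also assume full support. Hązła, Holenstein and Mossel [12] explain how general supports lead to questions in additive combinatorics.

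In this paper we prove the converse for every common support and every number of sensors. More precisely, we show the following.

- Han's scheme is optimal if $P\ll Q$ and $Q$ satisfies all group constraints of $P$ (Definition 2). This includes all pairs with equal supports. The converse allows interaction and common randomness.
- Under the same assumption, the classification of DMMACs in [1] holds, for any number of sensors.
- The formula of [1] for *all* $P\ll Q$ would imply an exponential bound for corner-free sets, which to our knowledge is open.

The proof has an analytic part and an algebraic part. The analytic part shows that the expectation of a product test remains bounded when $P$ is perturbed in a *complex* direction that preserves the marginals. For this we adapt the gluing induction of Braverman and Minzer [13], also used in [14], to complex measures. That induction needs a sequence of source symbols that cancels, as a word in a free group, at every terminal.

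Such sequences are known as refutations in the theory of XOR games [15]. Bene Watts and Helton [16] obtain them from linear dependencies for binary games with three players, and a six-player example in [15] shows that this is impossible in general. The algebraic part of our proof shows that, for any number of terminals, some *multiple* of every linear dependency is realized by such a sequence. It combines the Mal'cev correspondence with a connectivity theorem of Curtis [17]. Earlier links between intersections of normal subgroups and homotopy theory are due to Wu [18] and to Ellis and Mikhailov [19]. For nilpotent quotients in the study of subdirect products, see [20].

Sections II and III give the notation and the model, and Section IV states the results. Sections V–VII contain the proofs, and Section VIII concludes.

## II. Notation

We write $[k]=\{1,\dots,k\}$ and $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_k$, where all alphabets are finite. The marginals of a probability mass function (pmf) $P$ on $\mathcal U$ are $P_i$ and, for $\mathcal J\subseteq[k]$, $P_{\mathcal J}$. The unit mass at $u$ is $\delta_u$. A real signed measure on $\mathcal U$ is *balanced* if all its $k$ marginals vanish.

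A *product function* on $\mathcal U^n$ has the form $\phi=\prod_i f_i(u_i^n)$ with complex factors satisfying $|f_i|\le1$. It is a *product test* if every $f_i$ takes values in $[0,1]$. For a complex measure $M$ on $\mathcal U$, we write $M^{\otimes n}(\phi)$ for the integral of $\phi$ against $M^{\otimes n}$.

The free group on a set $\mathcal S$ is $F(\mathcal S)$. The lower central series of a group $G$ is $\gamma_1G=G$, $\gamma_{d+1}G=[\gamma_dG,G]$. Recall that an iterated commutator with at least $d$ entries in a normal subgroup $N$ lies in $\gamma_dN$.

## III. General Model

Terminals $1,\dots,k-1$ are sensors and terminal $k$ is the decision center. Terminal $i$ observes $U_i^n$. The observations have joint law $P^{\otimes n}$ under $H=0$ and $Q^{\otimes n}$ under $H=1$. As in [1], we assume $P\ll Q$ throughout. We consider two modes of communication.

*Zero-rate links.* The terminals run an interactive protocol with a public transcript of $b_n=o(n)$ bits, after which the decision center decides. They may use unlimited private and common randomness, independent of the observations.

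*DMMAC with sublinear costs.* Sensor $i$ maps $U_i^n$ to $n$ inputs of a memoryless channel $W(y|x_1,\dots,x_{k-1})$ with finite alphabets. Its cost function $c_i\ge0$ vanishes only at a symbol $0$. Each of its input sequences must satisfy $\sum_tc_i(x_{i,t})\le\Gamma_i(n)$, where $\Gamma_i(n)\to\infty$ and $\Gamma_i(n)=o(n)$. The decision is based on $(Y^n,U_k^n)$.

In both cases, let $a_n(u^n)$ be the probability of declaring $H=0$ given all observations. The error probabilities are
$$\alpha_n=1-P^{\otimes n}(a_n),\qquad \beta_n=Q^{\otimes n}(a_n).$$

**Definition 1.** For $\epsilon\in[0,1)$, the Stein-exponent is the supremum of $\liminf_n-\frac1n\ln\beta_n$ over all sequences of schemes with $\limsup_n\alpha_n\le\epsilon$. It is denoted by $\theta^*_{\rm zero}$ for zero-rate links and by $\theta^*_{\rm sublin}$ for the DMMAC.

**Definition 2.** A *group constraint* of a set $\Omega\subseteq\mathcal U$ consists of groups $G_i$, labelings $\sigma_i:\mathcal U_i\to G_i$, and a subgroup of $\prod_iG_i$ that contains $(\sigma_i(u_i))_i$ for every $u\in\Omega$. The *closure* $\langle\Omega\rangle$ is the set of all $u\in\mathcal U$ that satisfy every group constraint of $\Omega$.

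Parity checks are examples of group constraints, and always $\Omega\subseteq\langle\Omega\rangle$. By the universal property of free groups, $u\in\langle\Omega\rangle$ if and only if $u$ lies in the subgroup of $\prod_iF(\mathcal U_i)$ generated by $\Omega$. For $k=2$, this means that $u_1$ and $u_2$ are connected in the bipartite graph $\Omega$.

## IV. Results

### A. Zero-rate links

Han's exponent is
$$E(P\|Q)=\min\{D(\tilde P\|Q):\ \tilde P_i=P_i\ \text{ for all } i\}.$$
Let $\bar E(P\|Q)$ be the same minimum under the additional restriction $\operatorname{supp}\tilde P\subseteq\langle\operatorname{supp}P\rangle$.

**Theorem 1.** *For every $k$, every $P\ll Q$ and every $\epsilon\in[0,1)$,*
$$E(P\|Q)\le\theta^*_{\rm zero}\le\bar E(P\|Q).$$
*Moreover, $\limsup_n-\frac1n\ln\beta_n\le\bar E(P\|Q)$ for all zero-rate schemes with $1-\alpha_n\ge e^{-o(n)}$. In particular, $\theta^*_{\rm zero}=E(P\|Q)$ if $P$ and $Q$ have the same support, and more generally if*
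$$\operatorname{supp}Q\subseteq\langle\operatorname{supp}P\rangle.\tag{1}$$

*Proof:* See Section V-A.

**Remark 1.** For any fixed $Q$, the theorem determines the exponent on the whole relative interior of the simplex $\{P:P\ll Q\}$.

The trade-off between the two exponents also keeps the form known for positive distributions.

**Corollary 1.** *Let $P$ and $Q$ have the same support and let $r>0$. The largest type-II exponent of zero-rate schemes with $\liminf_n-\frac1n\ln\alpha_n\ge r$ is $\min\{E(P'\|Q):D(P'\|P)\le r\}$.*

*Proof:* See Section V-B.

### B. Discrete memoryless multiple-access channels

Call sensor $i$ *active* if there are an output $y$ and input tuples $x,x'$, differing only in coordinate $i$, such that
$$W(y|x)=0<W(y|x').\tag{2}$$
Let $\mathcal J$ consist of the active sensors and the decision center.

**Theorem 2.** *If $P\ll Q$ and (1) holds, then for every DMMAC with sublinear costs and every $\epsilon\in[0,1)$,*
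$$\theta^*_{\rm sublin}=E(P_{\mathcal J}\|Q_{\mathcal J}).$$

*Proof:* See Section V-C.

For two sensors, the four possible sets $\mathcal J$ correspond to the four channel classes of [1].

### C. The two main ingredients

Both converses follow from an inequality for product tests.

**Theorem 3.** *Let $P\ll\tilde P$ have the same marginals, with $\operatorname{supp}\tilde P\subseteq\langle\operatorname{supp}P\rangle$. For every $\eta>0$ there is $C<\infty$ such that, for all $n$ and every mixture $\psi$ of product tests,*
$$\tilde P^{\otimes n}(\psi)\ge e^{-\eta n}\,\big(P^{\otimes n}(\psi)\big)^C.$$

*Proof:* See Section VI.

Consider a sequence $(\omega_j,s_j)_{j=1}^{2L}$ with $\omega_j\in\mathcal U$, $s_j=\pm1$ and $\sum_js_j=0$. We call it *cancelling* if
$$\omega_{1,i}^{s_1}\,\omega_{2,i}^{s_2}\cdots\omega_{2L,i}^{s_{2L}}=1\quad\text{in }F(\mathcal U_i)\text{ for every terminal }i.$$
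Its *measure* $\sum_js_j\delta_{\omega_j}$ is balanced. The converse holds up to a multiple.

**Theorem 4.** *Let $\nu$ be a balanced integer-valued measure supported on $\Omega\subseteq\mathcal U$. For some integer $m\ge1$, the measure $m\nu$ is the measure of a cancelling sequence with all $\omega_j\in\Omega$.*

*Proof:* See Section VII.

**Remark 2.** The six-player game in [15] shows that one cannot always take $m=1$.

### D. An example and the remaining case

**Example 1.** Let $S_1,S_2$ be independent uniform bits and let $S_3=S_1\oplus S_2\oplus Z$, where $Z$ is an independent Bernoulli($p$) variable. Each of three terminals $i$ observes the two bits other than $S_i$. Denote the resulting law by $P^{(p)}$. Its marginals do not depend on $p$, so $E(P^{(p)}\|P^{(q)})=0$. At most 8 of the 64 triples are possible, so [4] does not apply. Theorem 1 gives $\theta^*_{\rm zero}=0$ for all $p,q\in(0,1)$.

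At $p=0$, condition (1) fails. A subset of $\mathbb F_2^n\times\mathbb F_2^n$ is *corner-free* if it contains no triple $(a,b),(a+d,b),(a,b+d)$ with $d\ne0$.

**Proposition 1.** *Let $P=P^{(0)}$ and $Q=P^{(1/2)}$. Suppose that Han's scheme is optimal among schemes in which each sensor sends a single message of $o(n)$ bits. Then there is $\delta>0$ such that every corner-free subset of $\mathbb F_2^n\times\mathbb F_2^n$ has at most $(4-\delta)^n$ elements.*

*Proof:* See Appendix A.

The best bounds known to us have the form $4^n\exp(-n^{c})$ with $c<1$; see [22].

## V. Proofs of Theorem 1, Corollary 1 and Theorem 2

### A. Proof of Theorem 1

*Achievability.* In Han's scheme [3], $H=0$ is declared if every $U_i^n$ is typical for $P_i$. Then $\alpha_n\to0$. By Sanov's theorem, the type-II exponent tends to $E(P\|Q)$ as the typicality tolerance tends to zero.

*Converse.* Fix the common randomness and a transcript. The probability of producing this transcript and then declaring $H=0$ is a product test. Hence $\psi_n=2^{-b_n}a_n$ is a mixture of product tests, and $P^{\otimes n}(\psi_n)\ge e^{-o(n)}$.

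Let $\tilde P$ attain $\bar E(P\|Q)$, which is at most $D(P\|Q)<\infty$. For $t\in(0,1)$ put $P_t=(1-t)P+t\tilde P$. Theorem 3 applies to $(P,P_t)$ with every $\eta>0$, so $P_t^{\otimes n}(\psi_n)\ge e^{-o(n)}$.

Fix $\eta>0$, and let $\mathcal B_n$ be the set where $P_t^{\otimes n}>e^{n(D(P_t\|Q)+\eta)}Q^{\otimes n}$. Then
$$\beta_n\ge Q^{\otimes n}(\psi_n)\ge e^{-n(D(P_t\|Q)+\eta)}\big(P_t^{\otimes n}(\psi_n)-P_t^{\otimes n}(\mathcal B_n)\big).\tag{3}$$
By Hoeffding's inequality, $P_t^{\otimes n}(\mathcal B_n)$ is exponentially small. The last factor in (3) is therefore at least $e^{-o(n)}$. Letting $\eta\to0$ and $t\to1$ gives the upper bound.

Finally, under (1), every $\tilde P$ with $D(\tilde P\|Q)<\infty$ is supported on $\langle\operatorname{supp}P\rangle$. Thus $\bar E=E$. ∎

### B. Proof of Corollary 1

For achievability, the sensors send their types. The decision center declares $H=0$ if some $P'$ with $D(P'\|P)\le r$ has the observed marginal types. The method of types gives both exponents.

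For the converse, fix such a $P'$ and put $P'_t=(1-t)P+tP'$ with $t\in(0,1)$. Since $D(P'_t\|P)<r$, a change of measure as in (3) shows that under $P'_t$ the scheme declares $H=0$ with probability tending to one. The laws $P'_t$ and $Q$ have the same support. By Theorem 1 and convexity, the type-II exponent is at most
$$E(P'_t\|Q)\le(1-t)E(P\|Q)+tE(P'\|Q).$$
Let $t\to1$. ∎

### C. Proof of Theorem 2

We follow the reduction in [1].

*Achievability.* Give each active sensor $i$ its own time slot, of a length that tends to infinity slowly enough for all cost constraints to hold. Take $x,x',y$ from (2). During this slot, every other sensor $l$ sends $x_l$. Sensor $i$ sends $x_i'$ if its observation is typical, and $x_i$ otherwise. Outside the slots all sensors send $0$.

The decision center declares $H=0$ if its own observation is typical and each slot contains the corresponding symbol $y$. Then $\alpha_n\to0$, and $H=0$ can be declared only if all terminals in $\mathcal J$ have typical observations. Sanov's theorem gives the exponent.

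*Converse.* Changing the input of an inactive sensor does not change the support of $W(\cdot|x)$. Moreover, an input sequence that meets the cost constraint has $o(n)$ nonzero symbols. Replacing all inputs of the inactive sensors by $0$ therefore changes $a_n$ pointwise by a factor between $e^{-o(n)}$ and $e^{o(n)}$.

The modified test depends only on the observations in $\mathcal J$. It can be simulated over zero-rate links, since each sensor has $e^{o(n)}$ allowed input sequences. Absolute continuity and (1) both pass to the marginals on $\mathcal J$. The second assertion of Theorem 1 now gives the converse. ∎

## VI. Proof of Theorem 3

In this section we assume Theorem 4. The set of terminals will change during an induction. It may become empty, in which case $\mathcal U$ is a single point.

### A. Contractive measures

Call a complex measure $M$ *contractive* if $|M^{\otimes n}(\phi)|\le1$ for all $n$ and all product functions $\phi$. We repeatedly use the following *mixing property*: if $M$ is contractive, $\mu$ is a pmf and $\lambda\in[0,1]$, then $\lambda M+(1-\lambda)\mu$ is contractive. To see this, expand the tensor power and fix the coordinates drawn from $\mu$. What remains of $\phi$ is again a product function.

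Let $\nu$ be a real measure of total mass zero that is nonnegative outside $\Omega$. Call $\nu$ *$\Omega$-admissible* if, for some pmf $\mu$ supported on $\Omega$, the measure $\mu+z\nu$ is contractive for all sufficiently small $z\in\mathbb C$. By mixing, the same then holds for every pmf $\mu$ whose support contains $\Omega$.

The next lemma is a simple case of the Bernstein–Siciak cross theorem.

**Lemma 1.** *Let $\nu,\nu'$ be $\Omega$-admissible, and let $\mu$ be a pmf whose support contains $\Omega$. Then $\mu+z\nu+z'\nu'$ is contractive for all sufficiently small $z,z'\in\mathbb C$. In particular, the $\Omega$-admissible measures form a convex cone.*

*Proof:* Choose $\delta>0$ so that $\mu+2z\nu$ and $\mu+2z\nu'$ are contractive for $|z|\le\delta$ and are pmfs for $z\in[0,\delta]$. Fix $n$ and $\phi$, and put $f(z,z')=(\mu+z\nu+z'\nu')^{\otimes n}(\phi)$. By mixing, $|f|\le1$ whenever $|z|,|z'|\le\delta$ and one of the two variables lies in $[0,\delta]$.

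The map $\chi(\xi)=\delta\tanh^2\xi$ sends $\mathbb R$ into $[0,\delta]$, and the strip $|\operatorname{Im}\xi|\le\pi/4$ into the disk of radius $\delta$. For real $x,x',y,y'$ with $|y|,|y'|\le\pi/8$, consider
$$g(\zeta)=f\big(\chi(x+2y\zeta),\,\chi(x'+2y'(\mathrm i-\zeta))\big),\qquad0\le\operatorname{Im}\zeta\le1.$$
This function is bounded and holomorphic, and $|g|\le1$ on both boundary lines. The three-lines theorem gives
$$|f(\chi(x+\mathrm iy),\chi(x'+\mathrm iy'))|=|g(\mathrm i/2)|\le1.$$
Since $\chi$ is an open map, these points cover a neighborhood of $(0,0)$ that does not depend on $n$ or $\phi$. ∎

### B. Cancelling sequences give admissible measures

The choice of terminals and the lexicographic induction in the following proof are from [13, Lemma 3.3]. We need in addition that the bound is exactly one for complex weights, and that the last symbol may lie outside the support.

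**Lemma 2.** *The measure $\nu$ of a cancelling sequence $(\omega_j,s_j)_{j=1}^{2L}$ with $s_{2L}=1$ is $\{\omega_1,\dots,\omega_{2L-1}\}$-admissible.*

*Proof:* Let $h_i(j)$ be the reduced length of the first $j$ letters of the word of terminal $i$. We induct on the lexicographically largest profile $h$ among the $h_i$, with $L$ fixed. The base case is a system without terminals, where $\nu=0$.

*Step 1: A smaller instance.* Let $I$ be the set of terminals with profile $h$. Reducing a word from left to right matches its positions into $L$ noncrossing pairs $p=\{j<j'\}$, and this matching is determined by the profile. For each pair determined by $h$, we have $s_j=-s_{j'}$, and $\omega_j,\omega_{j'}$ agree on $I$. Put $a(j)=a(j')=j$.

Form a new system with two copies of each terminal outside $I$. Let $\delta_{j,l}$ be the unit mass at the restriction of $(\omega_j,\omega_l)$ to these terminals. The sequence with symbols $(\omega_j,\omega_{a(j)})$ and signs $s_j$ is cancelling in the new system. Indeed, the words of the first copies are unchanged, and those of the second copies cancel along the matching.

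All new profiles are smaller than $h$. For $i\notin I$, let $j$ be the first position with $h_i(j)\ne h(j)$. There $h_i$ steps down and $h$ steps up, so $a(j)=j$. Before position $j$ the two matchings agree. Hence the words of both copies of $i$ have the same first $j$ letters, and both profiles are smaller than $h$.

By induction and symmetry, the measures
$$\nu_1=\sum_{p}s_{j'}(\delta_{j',j}-\delta_{j,j}),\qquad\nu_2=\sum_{p}s_{j'}(\delta_{j,j'}-\delta_{j,j})$$
are $\Omega'$-admissible, where $\Omega'$ consists of the symbols $(\omega_l,\omega_{a(l)})$ and $(\omega_{a(l)},\omega_l)$ with $l<2L$.

*Step 2: Cauchy–Schwarz.* Put $b_p=0$ for the pair containing $2L$, and $b_p=1/2$ for all other pairs. Define
$$\lambda_p=b_p+s_{j'}z,\qquad M_p=(1-\lambda_p)\delta_{\omega_j}+\lambda_p\delta_{\omega_{j'}},\qquad M=\frac1L\sum_pM_p.$$
Then $M=\mu+z\nu/L$, where $\mu$ is a pmf on $\{\omega_1,\dots,\omega_{2L-1}\}$.

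Write $M^{\otimes n}(\phi)$ as an average over $n$-tuples of pairs. For each such tuple, the factors of $\phi$ that belong to $I$ are constant. If $\phi'$ is the product of the other factors, Cauchy–Schwarz gives
$$|M^{\otimes n}(\phi)|^2\le(M')^{\otimes n}(\phi'\otimes\overline{\phi'}),\qquad M'=\frac1L\sum_pM_p\otimes\overline{M_p},\tag{4}$$
with $M'$ viewed as a measure on the new system.

*Step 3: Contractivity of $M'$.* Put $\zeta=z-|z|^2$ and
$$\mu'_z=M'-(\zeta\nu_1+\bar\zeta\nu_2)/L.$$
The contribution of a pair $p$ to $L\mu'_z$ is
$$\big(|1-\lambda_p|^2+2s_{j'}\operatorname{Re}\zeta\big)\delta_{j,j}+|\lambda_p|^2\delta_{j',j'}+\big(b_p-|\lambda_p|^2+s_{j'}|z|^2\big)(\delta_{j',j}+\delta_{j,j'}).$$
All four coefficients are real and they sum to one. If $b_p=1/2$, they tend to $1/4$ as $z\to0$. For the last pair, the contribution is $(1-|z|^2)\delta_{j,j}+|z|^2\delta_{j',j'}$.

For small $z$, therefore, $\mu'_z$ is a pmf with $\mu'_z\ge\mu'_0/2$. The support of $\mu'_0$ contains $\Omega'$. By Lemma 1 and mixing,
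$$M'=\tfrac12\big(\mu'_0+2(\zeta\nu_1+\bar\zeta\nu_2)/L\big)+\big(\mu'_z-\tfrac12\mu'_0\big)$$
is contractive. By (4), so is $M$. ∎

**Lemma 3.** *Let $\Omega\neq\emptyset$. Every balanced measure $\nu$ that is supported on $\langle\Omega\rangle$ and nonnegative outside $\Omega$ is $\Omega$-admissible.*

*Proof:* First let $\nu\neq0$ be integer-valued and supported on $\Omega$. Theorem 4 gives a cancelling sequence, which we may rotate cyclically so that its last sign is positive. Lemma 2 then applies. The balanced measures on $\Omega$ form a rational subspace, so Lemma 1 shows that all of them are admissible.

Next let $u\in\langle\Omega\rangle\setminus\Omega$. Write $u^{-1}$ as a word in $\Omega$ within $\prod_iF(\mathcal U_i)$, and append $u$. This is a cancelling sequence. By Lemma 2, its measure $\nu_u$ is admissible, and it equals $\delta_u$ outside $\Omega$.

For general $\nu$, the measure $\nu-\sum_{u\in\langle\Omega\rangle\setminus\Omega}\nu(u)\nu_u$ is balanced and supported on $\Omega$. Lemma 1 completes the proof. ∎

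### C. Analytic continuation

Put $P_z=P+z(\tilde P-P)$. By Lemma 3, $\tilde P-P$ is admissible for $\operatorname{supp}P$. For every $t\in[0,1]$, the support of $P_t$ contains that of $P$. By compactness, $P_z$ is contractive on a closed rectangle in $\mathbb C$ whose interior $\mathcal O$ contains $[0,1]$. The polynomial $f(z)=P_z^{\otimes n}(\psi)$ is thus bounded by one on this rectangle.

Choose $J=[t_0,1]$ with $0<t_0<1$ such that $P_t\le e^\eta\tilde P$ for $t\in J$. Then $0\le f\le e^{\eta n}f(1)$ on $J$. Let $\vartheta>0$ be the harmonic measure of $J$ in $\mathcal O\setminus J$, seen from $0$. The two-constants theorem [23, Ch. 4] gives
$$f(0)\le\big(\max_J|f|\big)^\vartheta\le\big(e^{\eta n}f(1)\big)^\vartheta.$$
This is Theorem 3 with $C=1/\vartheta$. ∎

## VII. Proof of Theorem 4

Let $F=F(\Omega)$, with abelianization map $\mathrm{ab}:F\to\mathbb Z^\Omega$. Let $N_i$ be the kernel of $F\to F(\mathcal U_i)$. We must find
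$$w\in\bigcap_iN_i\quad\text{with}\quad\mathrm{ab}(w)=m\nu.$$

For nonempty $A\subseteq[k]$, put $N_A=\prod_{i\in A}N_i$. The *$A$-classes* are the classes of the equivalence relation on $\Omega$ generated by agreement at some terminal of $A$. They describe the common part of the observations in $A$, and $F/N_A$ is the free group on them.

We correct the word $w$ for one set $A$ at a time. Lemma 4 supplies a correction that works for the terminals in $A$ up to commutators of high order. Lemma 5 lets us apply it without disturbing the earlier corrections.

### A. A simultaneous correction

Let $\mathcal E_A$ be the set of endomorphisms of $F$ that induce the identity on $F/N_A$ and are trivial on $N_i$ for some $i\in A$.

**Lemma 4.** *Let $w\in F$, and let $K$ be a normal subgroup that contains $\varphi(w)$ for all $\varphi\in\mathcal E_A$. For every $d\ge2$ there are $m\ge1$ and $\kappa\in K$ such that*
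$$w^m\kappa^{-1}\in N_i\,\gamma_dN_A\quad\text{for all }i\in A.$$

*Proof:* Write $N=N_A$. Choose a representative of each $A$-class, and let $\rho\in\mathcal E_A$ send each generator to its representative. The word $w\rho(w)^{-1}$ lies in $N$, equals $w$ modulo $K$, and satisfies the hypothesis. We may therefore assume $w\in N$.

Let $\Omega^\circ$ be the set of non-representatives. The group $N$ is free on the elements
$$y_{g,\omega}=g\,\omega\rho(\omega)^{-1}g^{-1},\qquad g\in\rho(F),\ \omega\in\Omega^\circ.$$
We use the Mal'cev correspondence [24, Ch. 6]. The logarithm embeds $N/\gamma_dN$ in the free rational nilpotent Lie algebra $\mathfrak n$ of class $d-1$ on the elements $Y_{g,\omega}=\log y_{g,\omega}$. For any subgroup $G$ of $N/\gamma_dN$, every element of the rational span of $\log G$ has a positive integer multiple in $\log G$. Put $\xi=\log w$, and let $\mathfrak k$ be the rational span of $\log(K\cap N)$.

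A rational matrix $T$ indexed by $\Omega^\circ$ defines a Lie endomorphism $T_*$ of $\mathfrak n$ by
$$T_*Y_{g,\omega}=\sum_{\omega'}T_{\omega'\omega}Y_{g,\omega'}.$$
For $i\in A$, choose representatives of the $\{i\}$-classes that include those of the $A$-classes. The corresponding retraction $\rho_i$ of $F$ has kernel $N_i$. It induces $(R_i)_*$ on $\mathfrak n$ for a zero-one matrix $R_i$.

We claim that
$$(TR_i)_*\xi\in\mathfrak k\quad\text{for all }T\text{ and all }i\in A.\tag{5}$$
For all sufficiently divisible integers $t$, there are $v_\omega\in N$ with $\log v_\omega=tT_*Y_{1,\omega}$. Let $\varphi$ be the endomorphism of $F$ that fixes $\rho(F)$ and sends $y_{1,\omega}$ to $v_\omega$. Then $\varphi\rho_i\in\mathcal E_A$, so
$$(tTR_i)_*\xi=\log\varphi\rho_i(w)\in\mathfrak k.$$
The left side is a polynomial in $t$. It therefore lies in $\mathfrak k$ for $t=1$ as well, which proves (5).

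Now embed $\mathfrak n$ in the truncated tensor algebra, with the words in the $Y_{g,\omega}$ as an orthonormal basis. Only finitely many indices $g$ occur in $\xi$, and the maps $T_*$ preserve them, so we may work in finite dimension. The adjoint of $T_*$ is $(T^{\mathsf T})_*$. Hence
$$\Theta=\sum_{i\in A}(R_i^{\mathsf T}R_i)_*$$
is positive semidefinite, with kernel $\bigcap_{i\in A}\ker(R_i)_*$. The orthogonal projection onto its range equals $q(\Theta)$ for a rational polynomial $q$ without constant term.

By (5), $\xi'=q(\Theta)\xi$ lies in $\mathfrak k$. Moreover, $(R_i)_*\xi'=(R_i)_*\xi$ for all $i\in A$. Choose $m\geq1$ and $\kappa\in K\cap N$ with $\log\kappa=m\xi'$. Then $\rho_i(w^m\kappa^{-1})\in\gamma_dN$. Since $v\rho_i(v)^{-1}\in N_i$ for every $v$, the lemma follows. ∎

### B. Intersections of lower central series

Call a simplicial group *free* if it is free in each degree, with bases preserved by the degeneracy maps. We use the following form of Curtis' theorem [17]: *if $K$ is a connected free simplicial group, then $\pi_q(\gamma_{2^r}K)$ is trivial for $0\le q<r$.*

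**Lemma 5.** *Let $\mathcal S_1,\dots,\mathcal S_r$, $r\ge2$, be subsets of a free group $F$ that are closed under inversion and conjugation. Let $M_j$ be the subgroup generated by $\mathcal S_j$. Then every $v\in\bigcap_j\gamma_{2^r}M_j$ is a product of iterated commutators, each of which has entries from $\mathcal S_1,\dots,\mathcal S_r$ in $r$ distinct places.*

*Proof:* *Step 1: Simplicial groups.* For $B\subseteq[r]$, let $G^B$ be obtained from the constant simplicial group $F$ by attaching an edge from $s$ to $1$ for each $j\in B$ and $s\in\mathcal S_j$.

Explicitly, $G_q^B$ is the free product of $F$ with the free group on symbols $(j,s,l)$, where $1\le l\le q$. We set $(j,s,0)=1$ and $(j,s,q+1)=s$. A monotone map $\theta:\{0,\dots,p\}\to\{0,\dots,q\}$ fixes $F$ and replaces $l$ by $|\{a:\theta(a)<l\}|$. Thus $(j,s,l)$ has the value $s$ at the vertices $a<l$, and the value $1$ at all other vertices.

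We have $\pi_0G^B=F/M_B$, where $M_B=\prod_{j\in B}M_j$. The kernel $K^B$ of $G^B\to F/M_B$ is connected. It is also free: a basis consists of a basis of $M_B$ together with the conjugates of all symbols by a fixed transversal of $M_B$ in $F$.

Put $\Lambda^B=\gamma_{2^r}K^B$. These simplicial groups increase with $B$, and they contain the vertex $v$ whenever $B\ne\emptyset$. By Curtis' theorem, their homotopy groups vanish in degrees below $r$.

*Step 2: A simplex.* There is an $r$-simplex $x\in G_r^{[r]}$ with the following properties:

- its vertex $0$ is $v$;
- its face spanned by $1,\dots,r$ is the identity;
- for each nonempty $B$, its face spanned by $\{0\}\cup B$ lies in $\Lambda^B$.

We construct these faces by induction on $|B|$. At each stage the boundary of the new face is already given and lies in $\Lambda^B$. It can be filled, because $\Lambda^B$ is a Kan complex with trivial $\pi_{|B|-1}$.

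*Step 3: Evaluations.* For $\alpha\in\{0,\dots,r\}^r$, let $x(\alpha)\in F$ be obtained by evaluating each symbol $(j,s,l)$ in $x$ at the vertex $\alpha_j$. If all $\alpha_j$ lie in one face, then $x(\alpha)$ can be computed from that face of $x$. This has three consequences:

- $x(0,\dots,0)=v$;
- $x(\alpha)=1$ if no entry of $\alpha$ is $0$;
- if no entry of $\alpha$ equals $j$, then resetting $\alpha_j$ to $0$ does not change $x(\alpha)$.

The last statement holds because the face opposite to vertex $j$ contains no symbol with first index $j$.

Let $j^+$ be the cyclic successor of $j$ in $[r]$. For $S\subseteq[r]$, put $\alpha^S_j=j^+$ if $j\in S$, and $\alpha_j^S=0$ otherwise. Then $x(\alpha^{[r]})=1$. A nonempty proper subset $S$ contains an element $j$ whose predecessor is not in $S$. No entry of $\alpha^S$ equals this $j$, so $x(\alpha^S)=x(\alpha^{S\setminus\{j\}})$. By induction,
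$$x(\alpha^S)=v\quad\text{for all }S\ne[r].\tag{6}$$

*Step 4: Commutators.* Let $\tau_j$ be the endomorphism of $G^{[r]}_r$ that kills the symbols $(j,s,l)$ with $l\le j^+$ and fixes all other generators. The $\tau_j$ are commuting idempotents. Put $\Delta_jy=y\,\tau_j(y)^{-1}$ and
$$b=\Delta_1\cdots\Delta_r(xv^{-1}).$$
Then $\tau_j(b)=1$ for every $j$. The value of $b$ at vertex $0$ is a product of the elements $(x(\alpha^S)v^{-1})^{\pm1}$, one for each $S\subseteq[r]$. By (6), it equals $v^{\pm1}$.

We finish with Higman's deletion argument [25]. Let $H_j$ be generated by the iterated commutators, in the generators and their inverses, that contain an entry killed by $\tau_l$ for each $l\le j$. Commutators of weight one are allowed. These subgroups are normal, and $H_0$ is the whole group.

Suppose $b\in H_{j-1}$, and write $b$ as a product of such commutators. Each factor either lies in $H_j$ and is killed by $\tau_j$, or is fixed by $\tau_j$. Hence $b\equiv\tau_j(b)=1$ modulo $H_j$. By induction, $b\in H_r$. Evaluating at vertex $0$ proves the lemma. ∎

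### C. The induction

Order the nonempty subsets of $[k]$ as $A_1,A_2,\dots$ by nonincreasing size. We prove the following by induction on $s$. For every $d\ge2$ there is a word $w$ such that $\mathrm{ab}(w)$ is a positive integer multiple of $\nu$ and
$$w\in N_i\,\gamma_dN_B\quad\text{for all }B\in\{A_1,\dots,A_s\}\text{ and }i\in B.\tag{7}$$
For $s=0$, any word with $\mathrm{ab}(w)=\nu$ will do.

For the induction step, put $A=A_s$, $r=2d(k-|A|)$ and $d'=\max(d,2^r)$. Take $w$ from the previous step, with $d'$ in place of $d$. Define
$$K=[F,F]\cap\bigcap_{j\notin A}\gamma_{d'}N_{A\cup\{j\}}.$$

We check the hypothesis of Lemma 4. Let $\varphi\in\mathcal E_A$ be trivial on $N_i$, with $i\in A$. Since $\nu$ is balanced, $w\in N_i[F,F]$, and so $\varphi(w)\in[F,F]$. For $j\notin A$, the induction hypothesis gives $w\in N_i\gamma_{d'}N_{A\cup\{j\}}$. The map $\varphi$ preserves every subgroup that contains $N_A$. Hence $\varphi(w)\in K$.

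Lemma 4 now gives $m\geq1$ and $\kappa\in K$ with $w^m\kappa^{-1}\in N_i\gamma_dN_A$ for all $i\in A$. If $A=[k]$, this word completes the step.

Otherwise, apply Lemma 5 to $\kappa$, listing each set $N_A\cup N_j$ with $j\notin A$ exactly $2d$ times. Consider one of the resulting commutators. If it has at least $d$ entries in $N_A$, it lies in $\gamma_dN_A$. If not, it has at least $d$ entries in $N_j$ for every $j\notin A$. Deleting the commutators of the first kind, we obtain
$$\kappa'\in\bigcap_{j\notin A}\gamma_dN_j\quad\text{with}\quad\kappa'\equiv\kappa\pmod{\gamma_dN_A}.$$

Put $w'=w^m(\kappa')^{-1}$. Then $\mathrm{ab}(w')=m\,\mathrm{ab}(w)$, and $w'$ satisfies (7) for $B=A$. Every earlier set $B$ contains some $j\notin A$, so $\kappa'\in\gamma_dN_B$. Thus $w'$ satisfies (7) for these sets too, and the induction is complete.

At the last stage, (7) with $B=\{i\}$ says that $w\in N_i$ for every $i$. This proves Theorem 4. ∎

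## VIII. Summary and Discussion

We showed that zeros shared by the two hypotheses never allow zero-rate communication to improve on Han's exponent. For finite-alphabet i.i.d. sources, one bit per sensor remains optimal for every number of sensors and every common support. The same is true if the alternative has a larger support but respects the group constraints of the null. For these sources, the exponent over a DMMAC with sublinear costs depends on the channel only through its set of active sensors.

If $Q$ has zeros and violates (1), the two bounds in Theorem 1 can differ, and we have not determined the exponent. Proposition 1 indicates how difficult this case may be. Our constants also come from a long induction and are very large. Useful bounds at moderate blocklengths would be of interest.

## Appendix A: Proof of Proposition 1

Products of corner-free sets are corner-free. If the conclusion fails, Fekete's lemma therefore gives corner-free sets of density $e^{-o(n)}$. Covering by random translates yields a coloring of $\mathbb F_2^n\times\mathbb F_2^n$ with $e^{o(n)}$ corner-free color classes.

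We use the protocol of Chandra, Furst and Lipton [21]. Write $(a,b,c)=(S_1^n,S_2^n,S_3^n)$ and $d=a+b+c$. The three terminals know, respectively,
$$(b+c,b)=(a+d,b),\qquad(a,a+c)=(a,b+d),\qquad(a,b).$$
The sensors send the colors of their points, and $H=0$ is declared if all three colors agree. This happens exactly when $d=0$. Hence $\alpha_n=0$ and $\beta_n=2^{-n}$, although $E(P\|Q)=0$. ∎
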